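# Privately Estimating One Parameter of a Convex Model: A Nearly Tight Tradeoff Between Samples and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples a differentially private algorithm needs to estimate one coordinate of the minimizer, or the minimum value, of a $d$-dimensional convex risk. Brown, Linder, Majid and Singhal treat the empirical loss as a black-box monotone statistic. When the non-private cost is about $d$ samples, they use about $d/(\varepsilon t)$ samples and pay a factor $e^{O(t)}$ in time.

We show that convexity gives a different tradeoff. For nonnegative convex losses that satisfy growth and moment conditions in an *unknown* norm, we give an $\varepsilon$-differentially private algorithm with
$$n=\tilde O\big(d+\kappa^{\gamma}\sqrt{d/t}\,/\varepsilon\big)$$
samples and running time $(n\log\kappa)^{O_\gamma(t)}$, for $t\le\min\{d,1/\varepsilon\}$. Here the moment bound is treated as a constant, $\kappa$ bounds the conditioning of the norm and the size of the minimizer, and $\gamma>0$ is any constant. At $t=1$ the algorithm runs in polynomial time, and privacy costs an additive $\tilde O(\kappa^\gamma/\varepsilon^2)$ samples. For generalized linear models we remove the factor $\kappa^\gamma$ from this polynomial-time bound. We also prove that an algorithm for general convex losses making $Q\le e^{cd}$ value and subgradient queries needs $\Omega(\sqrt{d/\log Q}/\varepsilon)$ samples, even when $\kappa=O(\sqrt d)$.

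## 1 Introduction

Many analyses fit a large model in order to report one number, such as the effect of a treatment after controlling for $d-1$ covariates. We study the cost of reporting that number under differential privacy (DP) [DMNS06].

Suppose the non-private analysis needs about $d$ samples, and write $\tau$ for $1/\varepsilon$ times a logarithmic factor. Subsample-and-aggregate [NRS07] fits the model on $\tau$ disjoint blocks, so it needs $d\tau$ samples. Searching over all ways to delete $\tau$ records reduces this to $d+\tau$, at the price of time $n^{O(\tau)}$ [FDY22, LRSS25].

Brown, Linder, Majid and Singhal [BLMS26] interpolate between these two methods for monotone statistics. Their algorithm uses $d\tau/t$ samples and $e^{O(t)}\mathrm{poly}(\tau)$ evaluations of the statistic, and they show that the exponential dependence on $t$ is necessary for black-box algorithms. They apply it to the minimum empirical loss, and through it to a single parameter. In polynomial time $t$ can only be logarithmic, so nearly all of the multiplicative overhead remains.

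Their lower bound does not cover algorithms that look at the individual losses. For convex losses under the assumption below, we determine how much such algorithms can save: a factor of about $\sqrt{dt}$ in place of $t$.

| Approach | Samples $n$ | Time |
|---|---|---|
| Subsample-and-aggregate [NRS07] | $d\tau$ | polynomial |
| [LRSS25] | $d+\tau$ | $n^{O(\tau)}$ |
| [BLMS26], $t\le\tau$ | $d\tau/t$ | $e^{O(t)}\cdot$ polynomial |
| This work, convex losses | $d+\kappa^\gamma\tau\sqrt{d/t}$ | $(n\log\kappa)^{O_\gamma(t)}$ |
| This work, generalized linear models | $d+\tau\sqrt d$ | $\mathrm{poly}(n,\log\kappa)$ |
| This work, lower bound for convex losses | $\tau\sqrt{d/t}$ | $e^t$ queries |

*Table 1. Constants and logarithms are suppressed. The first three rows assume a non-private estimator that concentrates with $O(d)$ samples. The last three refer to Assumption 1.1 with constant $\sigma$.*

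### 1.1 Our results

A *loss* is a function $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ that is convex in its first argument, with subgradients $g(\theta;z)$. Records are drawn from a distribution $\mathcal D$, and the risk is $F(\theta)=\mathbb E\,\ell(\theta;z)$. The algorithm knows two numbers $\sigma,\kappa\ge3$. Let $\Theta=\{\theta:\|\theta\|_2\le\kappa\}$.

**Assumption 1.1.** There are a minimizer $\theta^*$ of $F$ over $\Theta$ and a norm with $\kappa^{-1}\|v\|_2\le\|v\|\le\kappa\|v\|_2$ such that the following hold, where $F^*=F(\theta^*)$ and $r(\theta)=\|\theta-\theta^*\|$.

- **(a) Growth.** $F(\theta)\ge F^*+1$ for all $\theta\in\Theta$ with $r(\theta)=1$.
- **(b) Gradient moments.** $\mathbb E\langle g(\theta;z),v\rangle^2\le\sigma^2\|v\|^2$ for all $v$ and all $\theta\in\Theta$ with $r(\theta)\le1$.
- **(c) Loss at the optimum.** $\mathbb E\,(\ell(\theta^*;z)-\sigma^2)_+\le1$.

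The algorithm is not told the norm. The losses need not be smooth or Lipschitz, and the gradients may be heavy-tailed. We measure error in the first coordinate by the width $w=\max\{v_1:\|v\|\le1\}$.

The target accuracy is set by rescaling the loss. In linear regression with covariance $\Sigma$ and unit noise level, dividing the loss by $\alpha^2$ gives $w=\alpha\sqrt{(\Sigma^{-1})_{11}}$ and $\sigma^2=\tilde O(1/\alpha^2)$.

#### 1.1.1 General convex losses

In the informal statements, $\sigma$ and the failure probability are constants, and $\tau=\Theta(\varepsilon^{-1}\log\kappa)$.

**Theorem 1.2 (Informal version of Theorem 4.1).** Fix $\gamma>0$ and an integer $1\le t\le\min\{d,\tau\}$. There is a mechanism that is $\varepsilon$-DP for every loss and runs in time $(n\log\kappa)^{O_\gamma(t)}$. Under Assumption 1.1, it estimates $\theta_1^*$ within $O(w)$ and $F^*$ within $O(1)$ from
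$$n=O\Big(d+\kappa^\gamma\min\big\{\tau^2/t,\ \tau\sqrt{d/t}\big\}\Big)$$
samples.

For example, if $\kappa\le\mathrm{poly}(d)$ and $\varepsilon\ge d^{-0.49}$, then $O(d)$ samples suffice in polynomial time. The next theorem shows that the privacy term is optimal up to $\kappa^\gamma$ and logarithms.

**Theorem 1.3 (Informal version of Theorem 5.1).** Let $\sigma$ and $\kappa/\sqrt d$ exceed a sufficiently large constant, and let $\delta\le\varepsilon/50$. Suppose a mechanism is $(\varepsilon,\delta)$-DP for every loss and makes at most $Q\le e^{cd}$ value and subgradient queries. If it meets either accuracy guarantee of Theorem 1.2 with probability $0.98$ under Assumption 1.1, then $n=\Omega(\varepsilon^{-1}\sqrt{d/\log Q})$.

Take $\kappa=d$ and $\varepsilon=1/d$, and ignore factors $d^\gamma$ and logarithms. The sample complexity is then $d$ with unlimited time and $d^{3/2}$ in polynomial time, while subsample-and-aggregate uses $d^2$.

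#### 1.1.2 Generalized linear models

When each loss depends on $\theta$ through one linear form, the dependence on $\kappa$ becomes polylogarithmic.

**Theorem 1.4 (Informal version of Theorem 4.4).** For losses of the form $f_z(\langle x_z,\theta\rangle)$, there is an $\varepsilon$-DP mechanism that runs in time $\mathrm{poly}(n,\log\kappa)$. Under Assumption 1.1, it meets the accuracy guarantees of Theorem 1.2 with $n=O(d+\min\{\tau^2,\tau\sqrt d\})$.

Appendix A checks the assumption for least squares under a fourth-moment condition on the design, and for logistic regression with Gaussian design and bounded signal. We do not claim that Theorem 1.4 is optimal for these particular models.

### 1.2 Our techniques

**Clipping while staying convex.** Under Assumption 1.1, a typical loss has slope about $\sqrt d$ near $\theta^*$, while the sum of $N$ losses grows at rate $N$. Suppose we knew the *envelope* $\omega(\theta)\approx\sqrt d\,(1+r(\theta))$. We could replace each loss by the largest convex function lying below both that loss and $\omega$. The sum would still grow at rate $N$, and each record would account for only a $\sqrt d/N$ share of the growth. This suggests that $N\approx\tau\sqrt d$ should suffice.

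To gain a further factor $\sqrt t$, we constrain the average slope of every $t$ records. At any point, fewer than $t$ records can then exceed the lower envelope, and we enumerate them.

**Finding the envelope without releasing it.** The envelope encodes both $\theta^*$ and the norm, so releasing it would be expensive. We start from a large constant function and use the clipped sum to build a better envelope, repeatedly.

For privacy we maintain a sequence of envelopes that is *interleaved* with the sequence for any neighboring dataset. This is the relation that [FDY22, LRSS25, BLMS26] use for numbers, applied here to convex functions. Each round preserves it exactly, so the rounds use no privacy budget.

**Query complexity lower bound.** We hide a long thin spike in the unit ball of a regularizer. Changing about $\tau$ records makes the spike profitable and moves the minimizer. An algorithm that does not find the spike must therefore violate either accuracy or group privacy.

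### 1.3 Related work

**Black-box privatization.** Our last step is the median step of [BLMS26], applied to lists pooled across groups as in [NRS07]. Steinke and Steinke [SS25] give sample–query tradeoffs for arbitrary statistics. Afzali, Ashtiani and Smith [AAS26] obtain additive overhead for vector-valued statistics by searching over large subsets of the data.

The assumptions of [BLMS26] are incomparable to ours. They need neither convexity nor a bound $\kappa$. They instead assume concentration of the non-private estimator and, for a single parameter, curvature and leave-one-out stability.

**Single parameters.** Asi, Duchi and Talwar [ADT25] obtain asymptotically instance-optimal error by privately certifying stability. For isotropic covariates, their guarantee for the certificate becomes nontrivial at $n\gtrsim d\tau$. We address smaller samples and do not claim instance optimality.

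**Clipping and unknown geometry.** Convex Lipschitz extensions in a known norm appear in [BST14, Low26]. Iterated refinement is used for private preconditioning [KLSU19] and localization [FKT20], where each round is released. Stable but unreleased covariance estimates appear in [BHS23, KDH23], and low-sensitivity convex relaxations in [HKMN23]. Our construction draws on all of these ideas.

**Certification and robust statistics.** Enumerating small subsets to gain a factor $\sqrt t$ is borrowed from certification of the restricted isometry property [KZ14, DKWB20]. Stronger certificates exist for subgaussian matrices [DHPT24]. Claim 4.3 is in the spirit of the stability results of [DKP20], and its random-sign argument resembles the rounding in [DL22]. Hiding a spike in a ball is a classical device in oracle lower bounds [BGK+01].

## 2 Preliminaries

Two datasets of equal size are *neighbors* if they differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^\varepsilon\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$.

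We write $\ell_i=\ell(\cdot\,;z_i)$ and $L_Z=\sum_i\ell_i$. Inequalities between functions are on $\Theta$ unless stated otherwise. The letters $c,C$ denote absolute constants, and logarithms are natural.

Our algorithms query only loss values. We assume that a value at a rational point can be obtained to any requested number of bits in polynomial time. The lower bound allows exact values and subgradients.

**Fact 2.1 (Group privacy).** If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $Z,Z'$ differ in at most $k$ records, then $\Pr[\mathcal M(Z)\in E]\le e^{\varepsilon k}(\Pr[\mathcal M(Z')\in E]+\delta/\varepsilon)$.

**Fact 2.2 (Exponential mechanism [MT07]).** Suppose each of finitely many outcomes has a score that changes by at most $1$ between neighbors. Sampling an outcome with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/2)$ is $\varepsilon$-DP.

**Fact 2.3 (Convex minimization [GLS88, Theorem 4.3.13]).** Let a convex body be given by a weak membership oracle, a ball inside it and a ball containing it. Let a convex function on the ambient space be given by an approximate evaluation oracle. Its minimum over the body can be computed deterministically within $\xi$, in oracle time polynomial in the input length and $\log(1/\xi)$.

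**Fact 2.4 (Talagrand's inequality with contraction [Bou02, LT91]).** Let $h_1,\dots,h_N$ be i.i.d. copies of $h\in\mathbb R^m$ with $\mathbb E\,hh^\top=I$. Let $\phi:\mathbb R\to[-\lambda,\lambda]$ be $1$-Lipschitz with $\phi(0)=0$. For $b\ge m$, with probability at least $1-e^{-b}$,
$$\sup_{\|v\|_2\le1}\Big|\sum_i\phi(\langle h_i,v\rangle)-N\,\mathbb E\,\phi(\langle h,v\rangle)\Big|\le C(\sqrt{Nb}+\lambda b).$$

Here symmetrization and contraction bound the expected supremum by $4\sqrt{Nm}$, and each function in the class has variance at most $1$.

## 3 Framework for privately evaluating convex programs

This section makes no distributional assumptions. Fix integers $k\ge t\ge1$. The index $j$ ranges over $\{-k,\dots,k\}$.

### 3.1 Interleaved families

**Definition 3.1.** A family $(X_j(Z))_j$ of numbers or functions is *interleaved* if $X_{j+1}(Z')\le X_j(Z)$ whenever $j<k$ and $Z,Z'$ are equal or neighbors.

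Numerical error does not destroy this property. Suppose $(q_j)$ is an interleaved family of numbers and $|\tilde q_j-q_j|\le\xi$. Then $\hat q_j=\tilde q_j-2j\xi$ satisfies
$$\hat q_{j+1}(Z')\le q_{j+1}(Z')-(2j+1)\xi\le q_j(Z)-(2j+1)\xi\le\hat q_j(Z).$$
By *rounding within $\eta$* we mean this operation with $\xi=\eta/(2k+1)$ and with $\tilde q_j$ an integer multiple of $\xi$. The result is exactly interleaved and has error at most $\eta$.

**Lemma 3.2 (Pooled median).** Split the data into $m$ disjoint groups. Suppose each group produces an interleaved family of numbers in a public interval that is partitioned into $J$ subintervals, called cells. There is an $\varepsilon$-DP choice of a cell with the following guarantee. If an interval $H$ contains at least $3/4$ of all the numbers, then the chosen cell meets $H$ with probability at least $1-Je^{-\varepsilon mk/4}$.

*Proof.* Give each cell the score $-\max\{\#\text{numbers to its left},\ \#\text{numbers to its right}\}$, and apply Fact 2.2. Changing a record affects one family. By interleaving, it changes the count on either side of any threshold by at most $1$. This proves privacy.

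There are $P\ge2mk$ numbers. A cell containing a median has score at least $-P/2$, while a cell disjoint from $H$ has score at most $-3P/4$. A union bound over cells gives the accuracy claim. ∎

### 3.2 Convex clipping

Let $Z$ have $N$ records. Fix a public number $U_0\ge1$, and let $M=3NtU_0$.

**Definition 3.3.** Let $\psi:\mathbb R^d\to[0,\infty)$ be convex and let $p\ge0$ be an integer. A *certificate* for $(Z,\psi,p)$ is a tuple of affine functions $(a,a_1,\dots,a_N)$, each at most $M$ in absolute value on $\Theta$, such that:

1. $a_i\le\ell_i$ for every $i$;
2. $\sum_{i\in T}a_i\le t\psi$ for every $T\subseteq[N]$ with $1\le|T|\le t$;
3. $a\le\sum_i\min\{a_i,\psi\}+p\psi$.

For $\theta\in\mathbb R^d$, let $\Gamma[Z,\psi,p](\theta)$ be the maximum of $a(\theta)$ over all certificates.

**Lemma 3.4.** The function $\Gamma[Z,\psi,p]$ is finite and convex, and it has the following properties.

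- **Upper bound.** $\Gamma[Z,\psi,p]\le L_Z+p\psi$.
- **Stability.** If $Z,Z'$ are equal or neighbors and $\psi'\le\psi$, then $\Gamma[Z',\psi',p]\le\Gamma[Z,\psi,p+1]$.
- **Evaluation.** It can be evaluated to any precision in $N^{O(t)}$ times polynomial time, using evaluations of $\psi$ and the $\ell_i$ at polynomial precision.

*Proof.* The zero tuple is a certificate, and all coefficients are bounded. Hence $\Gamma$ is finite, and it is convex as a maximum of affine functions. The upper bound follows from conditions 1 and 3.

For stability, take a certificate for $(Z',\psi',p)$, and let $i$ be an index outside which $Z$ and $Z'$ agree. Replace $a_i$ by $0$. Conditions 1 and 2 hold for $(Z,\psi)$ because $\ell_i\ge0$ and $\psi\ge\psi'\ge0$. The term removed from condition 3 is at most $\psi$, and increasing $p$ by one pays for it.

For evaluation, condition 2 implies that at each point of $\Theta$, fewer than $t$ indices satisfy $a_i>\psi$. Given condition 2, condition 3 is therefore equivalent to
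$$a\le\sum_{i\notin T}a_i+(|T|+p)\psi\qquad\text{for all }|T|\le t.$$
In this form there are $N^{O(t)}$ constraints, each saying that a convex function is nonnegative on $\Theta$. Fact 2.3 computes the slack of each one.

The smallest slack is a concave, $\mathrm{poly}(N\kappa)$-Lipschitz function of the $(N+1)(d+1)$ coefficients. It is at least $1$ at the tuple $a_i\equiv-1$, $a\equiv-2N$. So the certificates form a convex body containing a known ball around that tuple. A tuple with slack at least $-\xi$ becomes a certificate after moving a $\xi$ fraction of the way toward the center of this ball. This gives a weak membership oracle, and Fact 2.3 then maximizes the linear objective $a(\theta)$. ∎

### 3.3 The envelope-finder

Fix public numbers $K\ge16k$ and $B\ge1$. The next definition says that clipping at some envelope preserves the growth of the empirical loss.

**Definition 3.5.** The dataset $Z$ is *balanced* at $\theta^*\in\Theta$ with envelope $\omega:\Theta\to[0,U_0]$ if the following holds. For every $\theta\in\Theta$ there are affine functions $a_i\le\ell_i$ such that $\sum_{i\in T}|a_i|\le t\omega$ for all $|T|\le t$, and
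$$\sum_ia_i(\theta)\ge L_Z(\theta^*)+K(\omega(\theta)-B).$$

Our algorithm is accurate whenever such an envelope exists, although it knows neither $\omega$ nor $\theta^*$.

**Theorem 3.6 (Envelope-finder).** Let the integer $D$ satisfy $(8k/K)^DU_0\le B$. Algorithm 1 outputs numbers $(q_j)$ and $(\nu_j)$ with the following properties.

- **Interleaving.** Both families are interleaved, for every loss.
- **Accuracy.** If $Z$ is balanced at $\theta^*$ with envelope $\omega$, then for every $j$,
$$\min\{\theta_1:\theta\in\Theta,\ \omega(\theta)\le6B\}-\tfrac1\kappa\ \le\ q_j\ \le\ \theta_1^*+\tfrac1\kappa,\qquad|\nu_j-L_Z(\theta^*)|\le KB+1.$$

For fixed $D$, the running time is $N^{O_D(t)}$ times a polynomial in $d$, $k$ and the bit lengths of the parameters.

> **Algorithm 1: envelope-finder**
>
> 1. Set $U\leftarrow U_0$ and $\psi_j\equiv U_0$ for all $j$.
> 2. Repeat $D$ times:
>    - (a) Let $\Gamma_j=\Gamma[Z,\psi_j,k+t-j]$. Let $\nu_j$ be $\min_\Theta\Gamma_j$, rounded within $1$.
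>    - (b) Set $\psi_j\leftarrow\max\{0,\ B+(\Gamma_j-\nu_{-j}+4kU)/K\}$ for all $j$.
>    - (c) Set $U\leftarrow2B+8kU/K$.
> 3. Run step 2(a) once more to obtain the final $\nu_j$.
> 4. Let $q_j$ be $\min_{\theta\in\Theta}\big\{\theta_1+\frac{2\kappa}{B}(\psi_j(\theta)-5B)_+\big\}$, rounded within $1/\kappa$.

*Proof.* Each $\psi_j$ is convex and nonnegative. Apart from the running time, we use only the convexity of $\Gamma_j$ and the following three properties.

- **(P1)** If $(\psi_j)$ is interleaved, then so is $(\Gamma_j)$.
- **(P2)** $\Gamma_j\le L_Z+3k\psi_j$.
- **(P3)** If $Z$ is balanced and $\psi_j\ge\omega$, then $\Gamma_j\ge L_Z(\theta^*)+K(\omega-B)$.

Since $t\le k+t-j\le3k$, properties (P1) and (P2) follow from Lemma 3.4. For (P3), fix $\theta$, take the $a_i$ from Definition 3.5, and set $a=\sum_ia_i$. For $|T|\le t$ we have $a\le\sum_{i\notin T}a_i+t\psi_j$. So this tuple is a certificate, by the equivalent form of condition 3.

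**Interleaving.** The initial family is constant, hence interleaved. If $(\psi_j)$ is interleaved, then so are $(\Gamma_j)$ and $(\nu_j)$. For $Z,Z'$ equal or neighbors, this gives
$$\Gamma_{j+1}(Z')\le\Gamma_j(Z)\qquad\text{and}\qquad\nu_{-j-1}(Z')\ge\nu_{-j}(Z).$$
The number $U$ does not depend on the data, so step 2(b) preserves interleaving. Steps 3 and 4 preserve it as well.

**Accuracy.** Write $S=L_Z(\theta^*)$. We show by induction that, for all $j$,
$$\psi_j\ge\omega\qquad\text{and}\qquad\psi_j(\theta^*)\le U.\tag{1}$$
This holds initially. Given (1), properties (P2) and (P3) imply
$$S-KB-1\le\nu_j\le S+3kU+1\le S+4kU.\tag{2}$$
By (P3) and the upper bound in (2), the new $\psi_j$ is at least $B+K(\omega-B)/K=\omega$. By (P2) and the lower bound in (2), its value at $\theta^*$ is at most
$$B+\frac{3kU+KB+1+4kU}{K}\le2B+\frac{8kU}{K}.$$
This proves (1).

Since $8k/K\le1/2$, the final value of $U$ is at most $4B+(8k/K)^DU_0\le5B$. Now (2) gives the bound on $\nu_j$, because $15k\le K$.

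The objective in step 4 equals $\theta_1^*$ at $\theta^*$, which gives the upper bound on $q_j$. At a minimizer $\theta$, the penalty term is at most $\theta_1^*-\theta_1\le2\kappa$. Hence $\omega(\theta)\le\psi_j(\theta)\le6B$, and the minimum is at least $\theta_1$. This gives the lower bound.

**Running time.** Each $\psi_j$ is represented by an evaluation procedure that calls the previous round's procedure through Lemma 3.4. The nesting depth is at most $D+1$. Each level multiplies the cost by $N^{O(t)}$ times a polynomial and increases the required bit length polynomially. ∎

## 4 Applications to M-estimation

Throughout this section, $\varepsilon\in(0,1]$, $\beta\in(0,1/3]$ and $\tau=\lceil\varepsilon^{-1}\log(\kappa\sigma/\beta)\rceil$.

### 4.1 Estimating a parameter and the optimal risk

**Theorem 4.1.** Fix $\gamma>0$ and an integer $1\le t\le\min\{d,\tau\}$. Suppose
$$n\ge C\sigma^2\log\sigma\,\log\tfrac1\beta\,\Big(d+\kappa^\gamma\min\big\{\tau^2/t,\ \tau\sqrt{d/t}\big\}\Big).$$
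There is a mechanism that is $\varepsilon$-DP for every loss and runs in time $(n\log\kappa)^{O_\gamma(t)}$. Under Assumption 1.1, given $Z\sim\mathcal D^n$, it outputs $\hat\theta_1$ and $\hat F$ such that, with probability at least $1-\beta$,
$$|\hat\theta_1-\theta_1^*|\le Cw\qquad\text{and}\qquad|\hat F-F^*|\le C(1+\sigma/\sqrt d).$$

The main step is to show that a random sample is balanced.

**Lemma 4.2.** There is an absolute constant $C_0\ge1$ for which the following holds. Under Assumption 1.1, let
$$N\ge C_0\sigma^2(d\log\sigma+t),\qquad G\ge C_0\sigma\sqrt{N/t},\qquad\omega=G(1+r).$$
With probability at least $0.9$ over $Z\sim\mathcal D^N$, both of the following hold.

1. $|L_Z(\theta^*)/N-F^*|\le41+7\sigma/\sqrt d$.
2. For every $\theta\in\Theta$ there are affine functions that satisfy $a_i\le\ell_i$ and $\sum_{i\in T}|a_i|\le t\omega$ on all of $\mathbb R^d$, for every $|T|\le t$, and
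$$\sum_ia_i(\theta)\ge L_Z(\theta^*)+\tfrac N2(r(\theta)-82).$$

We prove the theorem first and the lemma in Section 4.2.

*Proof of Theorem 4.1.* Set
$$D=\lceil4/\gamma\rceil,\qquad k=\min\{\tau,\lfloor\sqrt{dt}\rfloor\},\qquad K=16k\lceil\kappa^{2/D}\rceil,$$
$$N=\lceil4C_0^2\sigma^2(d\log\sigma+K^2/t)\rceil,\qquad G=\frac N{2K},\qquad B=100G,\qquad U_0=\kappa^2B.\tag{3}$$
Then $k\ge t$ and $(8k/K)^DU_0\le B$, and $N$ and $G$ satisfy the hypotheses of Lemma 4.2.

Form $m=\lceil C(\log(1/\beta)+\tau/k)\rceil$ disjoint groups of $N$ records, and run Algorithm 1 on each group. Clip the numbers $q_j$ to $[-\kappa,\kappa]$ and the numbers $\nu_j/N$ to $[0,\sigma^2+1]$. These intervals contain $\theta_1^*$ and $F^*$, respectively. Apply Lemma 3.2 to each collection with privacy parameter $\varepsilon/2$, using cells of width $1/\kappa$ and $1$, respectively. Output a fixed point of each chosen cell.

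**Privacy and running time.** Clipping preserves interleaving. Both claims follow from Theorem 3.6, Lemma 3.2 and composition.

**Sample size.** Since $k\le\tau$,
$$mN=O\Big(\sigma^2\log\sigma\,\log\tfrac1\beta\cdot\big(d+\kappa^\gamma k^2/t\big)\frac\tau k\Big).$$
If $\tau\le\sqrt{dt}$, then $k=\tau$ and the last two factors equal $d+\kappa^\gamma\tau^2/t$. Otherwise their product is $O(\kappa^\gamma\tau\sqrt{d/t})$. So $mN\le n$.

**Accuracy.** Call a group *good* if the conclusions of Lemma 4.2 hold for it. On $\Theta$ we have
$$\omega\le G(1+2\kappa^2)\le U_0\qquad\text{and}\qquad\tfrac N2(r-82)=K(\omega-83G)\ge K(\omega-B).$$
So a good group is balanced at $\theta^*$.

The inequality $\omega\le6B$ implies $r\le600$. Also $w\ge1/\kappa$ and $KB=50N$. Theorem 3.6 therefore gives, for every good group and every $j$,
$$|q_j-\theta_1^*|\le601w,\qquad|\nu_j/N-F^*|\le92+7\sigma/\sqrt d.$$

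By a Chernoff bound, at least $3/4$ of the groups are good with probability at least $1-\beta/2$. There are $O(\kappa^2+\sigma^2)$ cells and $mk\ge C\tau$, so each use of Lemma 3.2 fails with probability at most $\beta/4$. ∎

### 4.2 Random samples are balanced

With only second moments, a few records may have very large or strongly aligned gradients. The next claim lets us discard them.

**Claim 4.3.** Let $h_1,\dots,h_N$ be i.i.d. copies of a square-integrable vector $h\in\mathbb R^{d+1}$, and write $|v|_h^2=\mathbb E\langle h,v\rangle^2$. Let $b\ge\max\{d+1,t\}$. With probability at least $1-2e^{-b}$, for every $v$ there is a set $I\subseteq[N]$ omitting at most $Cb$ indices such that
$$\Big|\sum_{i\in I}\langle h_i,v\rangle-N\,\mathbb E\langle h,v\rangle\Big|\le C\sqrt{Nb}\,|v|_h$$
and
$$\sum_{i\in T}|\langle h_i,v'\rangle|\le C\sqrt{Nt}\,|v'|_h\qquad\text{for all }v'\text{ and all }T\subseteq I\text{ with }|T|\le t.$$

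*Proof.* Restrict to the span of the support of $h$, and change coordinates so that $\mathbb E\,hh^\top=I$. Let $\lambda=\sqrt{N/b}$. Apply Fact 2.4 to the function that clips to $[-\lambda,\lambda]$, and to $\phi(y)=\min\{(|y|-\lambda/2)_+,\lambda/2\}$. Bound the expectations using $(|y|-a)_+\le y^2/(4a)$. We obtain an absolute constant $c_1$ such that, with the stated probability, every $v$ with $\|v\|_2\le1$ satisfies:

- (i) the sum of the clipped values of $\langle h_i,v\rangle$ is within $c_1\sqrt{Nb}$ of $N\,\mathbb E\langle h,v\rangle$;
- (ii) at most $c_1b$ indices have $|\langle h_i,v\rangle|\ge\lambda$.

Let $c_2=2\sqrt{4c_1+1}$. Call a set $T$ with $1\le|T|\le t$ *aligned* if some unit vector $v_T$ satisfies $|\langle h_i,v_T\rangle|\ge c_2\sqrt{N/|T|}$ for all $i\in T$. Remove disjoint aligned sets until none remains. We claim that at most $4c_1b$ indices are removed.

Suppose not, and stop when the number $s$ of removed indices first exceeds $4c_1b$. Then $s\le(4c_1+1)b$. With independent random signs $\xi_T$, put
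$$v=\frac12\sum_T\xi_T\sqrt{|T|/s}\;v_T,$$
where the sum is over the removed sets. Since $\mathbb E\|v\|_2^2=1/4$, we have $\|v\|_2\le1$ with probability at least $3/4$.

Fix a removed index $i\in T$ and all signs other than $\xi_T$. At least one value of $\xi_T$ gives $|\langle h_i,v\rangle|\ge\frac{c_2}2\sqrt{N/s}\ge\lambda$. So this inequality and $\|v\|_2\le1$ hold together with probability at least $1/4$. By averaging, some $v$ in the unit ball has at least $s/4>c_1b$ such indices. This contradicts (ii).

For any unit vector $v'$ and any $a\le t$, the $a$-th largest remaining value of $|\langle h_i,v'\rangle|$ is less than $c_2\sqrt{N/a}$. So the $t$ largest values sum to at most $2c_2\sqrt{Nt}$.

Finally, given a unit vector $v$, also remove the indices in (ii), and let $I$ be what remains. At most $5c_1b$ indices are omitted. The sum over $I$ differs from the clipped sum in (i) by at most $5c_1b\lambda=5c_1\sqrt{Nb}$. ∎

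*Proof of Lemma 4.2.* Let $\tilde\ell_i=\min\{\ell_i(\theta^*),\sigma^2\}$ and $\tilde S=\sum_i\tilde\ell_i$. By Assumption 1.1(c), Markov's inequality and Chebyshev's inequality, with probability at least $0.95$,
$$0\le L_Z(\theta^*)-\tilde S\le40N\qquad\text{and}\qquad|\tilde S/N-\mathbb E\,\tilde\ell_1|\le7\sigma^2/\sqrt N.\tag{4}$$
Since $|F^*-\mathbb E\,\tilde\ell_1|\le1$ and $N\ge\sigma^2d$, this proves item 1.

Let $W=\{\theta\in\Theta:r(\theta)\le1\}$. Take a $1/(8\sigma)$-net of $W$ in the norm $\|\cdot\|$, of size at most $(17\sigma)^d$. For a net point $u$, define the random affine function
$$\chi_u(\theta;z)=\ell(u;z)-\ell(\theta^*;z)+\langle g(u;z),\theta-u\rangle.$$
By convexity, $\chi_u(\theta;z)\le\ell(\theta;z)-\ell(\theta^*;z)$ on $\mathbb R^d$.

The difference $\ell(u;z)-\ell(\theta^*;z)$ lies between $\langle g(\theta^*;z),u-\theta^*\rangle$ and $\langle g(u;z),u-\theta^*\rangle$. Assumption 1.1(b) therefore gives
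$$\big(\mathbb E\,\chi_u(\theta;z)^2\big)^{1/2}\le3\sigma(1+r(\theta))\qquad\text{for all }\theta\in\mathbb R^d.\tag{5}$$
It also shows that $F$ is $\sigma$-Lipschitz on $W$. So if $\theta\in W$ and $u$ is a nearest net point, then
$$\mathbb E\,\chi_u(\theta;z)\ge F(\theta)-F^*-\tfrac14.\tag{6}$$

Write $\chi_u(\theta;z)=\langle h,(1,\theta)\rangle$, and apply Claim 4.3 with $b=cN/\sigma^2$ for a small constant $c$. If $C_0$ is large enough, the claim holds at all net points simultaneously with probability at least $0.95$.

Fix $\theta\in W$ and a nearest net point $u$, and let $I$ be the set for $v=(1,\theta)$. Define
$$a_i=\tilde\ell_i+\chi_u(\cdot\,;z_i)\ \text{ for }i\in I,\qquad a_i=0\ \text{ otherwise}.$$
Then $a_i\le\ell_i$ on $\mathbb R^d$. By (5) and $N\ge\sigma^2t$, for $|T|\le t$ we have, on $\mathbb R^d$,
$$\sum_{i\in T}|a_i|\le t\sigma^2+3C\sigma\sqrt{Nt}\,(1+r)\le t\omega.$$
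By (5) and (6), for small enough $c$,
$$\sum_ia_i(\theta)\ge\tilde S-Cb\sigma^2+N\big(F(\theta)-F^*-\tfrac14\big)-6C\sigma\sqrt{Nb}\ge\tilde S+N\big(F(\theta)-F^*-\tfrac12\big).\tag{7}$$
Since $F(\theta)\ge F^*$ and $r(\theta)\le1$, this is at least $\tilde S+\frac N2(r(\theta)-2)$.

If $r(\theta)>1$, use the functions constructed for $\theta'=\theta^*+(\theta-\theta^*)/r(\theta)$. Their sum is affine and is at most $\tilde S$ at $\theta^*$. By (7) and Assumption 1.1(a), it is at least $\tilde S+N/2$ at $\theta'$. Hence it is at least $\tilde S+Nr(\theta)/2$ at $\theta$. In both cases, (4) gives item 2. ∎

### 4.3 Generalized linear models

The factor $\kappa^\gamma$ arises because nested evaluation limits us to a constant number of rounds. For generalized linear models, each round can be stored in a table, so we can afford $O(\log\kappa)$ rounds.

**Theorem 4.4.** Suppose $\ell(\theta;z)=f_z(\langle x_z,\theta\rangle)$, where $x_z$ is a rational vector contained in the record and $f_z\ge0$ is convex. Then the privacy and accuracy guarantees of Theorem 4.1 hold with
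$$n\ge C\sigma^2\log\sigma\,\log\tfrac1\beta\,\big(d+\min\{\tau^2,\tau\sqrt d\}\big),$$
and the running time is polynomial in $n$, $\log\kappa$ and the input length.

*Proof.* Rescale each pair $(x_z,f_z)$ so that $\frac12\le\|x_z\|_2\le1$. A constant loss may use any such vector. Take $t=1$, $k=\min\{\tau,\lfloor\sqrt d\rfloor\}$, $K=16k$ and $D=\lceil2\log_2\kappa\rceil$, and define the other parameters by (3). Let $\xi=1/(4N)$ and
$$\Lambda=\Big(\{0\}\cup\{\pm(\xi/\kappa)(1+\xi)^a:a=0,1,2,\dots\}\Big)\cap[-2G\kappa,2G\kappa].$$
This set has $O(N\log(N\kappa))$ elements.

In each round, for every $i$, $j$ and $\lambda\in\Lambda$, compute
$$\min_{\theta\in\Theta}\big\{\min\{\ell_i(\theta),\psi_j(\theta)\}-\lambda\langle x_i,\theta\rangle\big\}$$
by two convex minimizations. Round it within $\xi$, subtract $\xi$, and call the result $c_{ij\lambda}$. In step 2(a) of Algorithm 1, replace $\Gamma_j$ by
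$$\Gamma_j=\sum_iA_{ij}+(k+1-j)\psi_j,\qquad A_{ij}(\theta)=\max\Big\{0,\ \max_{\lambda\in\Lambda}\big(\lambda\langle x_i,\theta\rangle+c_{ij\lambda}\big)\Big\}.$$

These functions are convex, and $0\le A_{ij}\le\min\{\ell_i,\psi_j\}$. This gives (P2).

If $Z$ and $Z'$ share record $i$, the rounding argument of Section 3.1 gives $A_{i,j+1}(Z')\le A_{ij}(Z)$. The remaining record contributes at most $\psi_{j+1}(Z')\le\psi_j(Z)$ to $\Gamma_{j+1}(Z')$. This gives (P1).

We need (P3) only for good groups. Suppose $\psi_j\ge\omega$, fix $\theta$, and take the functions $a_i$ from Lemma 4.2. Since $a_i\le\ell_i$ on $\mathbb R^d$, the slope of $a_i$ has the form $\lambda_ix_i$. Since $|a_i|\le\omega$ on $\mathbb R^d$, we have $|\lambda_i|\le2G\kappa$. There are two cases.

- If $|\lambda_i|\ge\xi/\kappa$, choose $\rho\in[1-\xi,1]$ with $\rho\lambda_i\in\Lambda$. Then $\rho a_i\le\min\{\ell_i,\psi_j\}$, so $A_{ij}\ge\rho a_i-2\xi\ge a_i-\xi\omega-2\xi$.
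- Otherwise $a_i$ varies by at most $2\xi$ on $\Theta$, and the slope $0$ gives $A_{ij}\ge a_i-4\xi$.

Since $\omega\ge1$, we obtain $\sum_iA_{ij}\ge\sum_ia_i-\omega$. The term $(k+1-j)\psi_j$ is at least $\omega$, so (P3) follows. The proofs of Theorems 3.6 and 4.1 now give privacy, accuracy and the sample bound.

Each $\psi_j$ can be evaluated exactly from the stored numbers in $O(DN|\Lambda|+Nd)$ arithmetic operations, because its recursion refers to the previous $\psi_j$ only at the same point. All stored numbers have polynomial bit length. So every minimization takes polynomial time by Fact 2.3. ∎

## 5 Query complexity lower bound for convex losses

A query is a pair $(\theta,z)$, and its answer is $\ell(\theta;z)$ together with a subgradient. For convenience we work in dimension $d+1$.

**Theorem 5.1.** Let $R\ge1$, $\sigma^2\ge100R$ and $\kappa\ge5R\sqrt d$. Let $\eta=\beta+\delta/\varepsilon\in(0,1/25]$. Suppose $\mathcal M$ is $(\varepsilon,\delta)$-DP for every loss and makes at most $Q\ge1$ queries, where $\log(8Q)<d/68^2$. Suppose also that one of the following holds.

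- On every task satisfying Assumption 1.1, $\mathcal M$ estimates $\theta_1^*$ within $Rw$ with probability at least $1-\beta$.
- On every such task, $\mathcal M$ estimates $F^*$ within $R$ with probability at least $1-\beta$.

Then its number of samples satisfies
$$n\ge\frac{c\,\sigma^2}{R}\cdot\frac{\log(1/\eta)}{\varepsilon}\cdot\sqrt{\frac d{\log(8Q)}}.$$

*Proof.* Set
$$p=\frac{100R}{\sigma^2},\qquad\tau'=\frac{\log(1/\eta)}{2\varepsilon},\qquad s=\Big\lfloor\frac d{17}\min\Big\{1,\frac{\tau'}{np}\Big\}\Big\rfloor.$$
It suffices to prove that
$$s\le\sqrt{8d\log(8Q)}.\tag{8}$$
Indeed, (8) gives $s+1\le4\sqrt{d\log(8Q)}$. Hence $\min\{1,\tau'/(np)\}\le68\sqrt{\log(8Q)/d}<1$, which rearranges to the theorem. We may assume $s\ge1$.

**Construction.** Write $\theta=(b,x)\in\mathbb R\times\mathbb R^d$. For $z\in[d]$ and a set $T\subseteq[d]$ of size $s$, let
$$y_z=\sqrt d\,e_z-\frac{\mathbf 1}{\sqrt d},\qquad h_T=\frac1s\sum_{z\in T}y_z.$$
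Define two regularizers,
$$\Phi_\emptyset(x)=\|x\|_2,\qquad\Phi_T(x)=\min_{a\in\mathbb R}\big\{\|x-ah_T\|_2+\tfrac12|a|\big\}.$$
For $T$ empty or of size $s$, let
$$\bar\ell_T((b,x);z)=\Phi_T(x)+2|b+\langle y_z,x\rangle|+|b-1|.$$
The loss $\ell_T$ equals $(6R/p)\bar\ell_T$ on records $z\in[d]$, and it is zero on an extra record $z=0$. Under $\mathcal D_T$, a record is uniform on $[d]\setminus T$ with probability $p$, and is $0$ otherwise.

**Claim 5.2.** Each task $(\ell_T,\mathcal D_T)$ satisfies Assumption 1.1 with $w=1/(3R)$. The pair $(\theta_1^*,F^*)$ equals $(0,6R)$ if $T=\emptyset$, and $(1,3R)$ otherwise.

**Claim 5.3.** The subgradients can be chosen so that the following holds. For any fixed query and a uniformly random $T$ of size $s$, the answers for $\ell_T$ and $\ell_\emptyset$ differ with probability at most $4e^{-s^2/(8d)}$.

We prove the claims after deriving (8). Let $E$ be the set of accurate outputs for the task with $T=\emptyset$. By Claim 5.2, no output in $E$ is accurate for any of the other tasks.

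Draw $Z\sim\mathcal D_\emptyset^n$ and, independently, a uniform $T$ of size $s$. Replace every record that lies in $T$ by a uniform element of $[d]\setminus T$. The result $Z'$ has distribution $\mathcal D_T^n$. The expected number of replacements is $nps/d\le\tau'/17$. Markov's inequality and Fact 2.1 give
$$\Pr[\mathcal M^{\ell_T}(Z)\in E]\le\tfrac1{17}+e^{\varepsilon\tau'}\eta=\tfrac1{17}+\sqrt\eta\le\tfrac1{17}+\tfrac15.$$

Run $\mathcal M^{\ell_T}(Z)$ and $\mathcal M^{\ell_\emptyset}(Z)$ with the same coins. The queries of the second run are independent of $T$. The two runs agree unless one of those queries is answered differently. By Claim 5.3,
$$1-\beta\le\Pr[\mathcal M^{\ell_\emptyset}(Z)\in E]\le\tfrac1{17}+\tfrac15+4Qe^{-s^2/(8d)}.$$
So $4Qe^{-s^2/(8d)}\ge1/2$, which is (8). ∎

*Proof of Claim 5.2.* For $z$ uniform on $[d]$, we have $\mathbb E\,y_z=0$ and $\mathbb E\langle y_z,x\rangle^2\le\|x\|_2^2$. Now let $|T|=s$, let $h=h_T$, and let $z$ be uniform on $[d]\setminus T$. Direct calculation, using $s\le d/17$, gives
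$$\langle y_z,h\rangle=-1,\qquad\|h\|_2^2=\frac ds-1,\qquad\|\mathbb E\,y_z\|_2^2=\frac s{d-s}\le\frac1{16},\qquad\mathbb E\langle y_z,x\rangle^2\le\frac{17}{16}\|x\|_2^2.$$
Define the norms
$$\|(b,x)\|_\emptyset=|b|+\|x\|_2,\qquad\|(b,x)\|_T=\min_a\big\{|a|+|b-a|+\|x-ah\|_2\big\}.$$
Each lies between $\|\cdot\|_2/\sqrt d$ and $\sqrt2\,\|\cdot\|_2$. On each unit ball, the largest first coordinate is $1$. Let $\bar F_T$ be the mean of $\bar\ell_T$ over $z\in[d]\setminus T$.

For $T=\emptyset$, Jensen's inequality gives
$$\bar F_\emptyset(b,x)\ge\|x\|_2+2|b|+|b-1|\ge1+\|(b,x)\|_\emptyset,$$
with equality at $\theta^*=0$.

For $|T|=s$, let $a$ attain the minimum defining $\Phi_T(x)$. Then
$$2\,\mathbb E|b+\langle y_z,x\rangle|\ge2|b-a|-\tfrac12\|x-ah\|_2,\qquad|b-1|\ge|a-1|-|b-a|,\qquad\tfrac12|a|\ge\tfrac12-\tfrac12|a-1|.$$
Adding these inequalities gives $\bar F_T(\theta)\ge\frac12+\frac12\|\theta-\theta^*\|_T$ for $\theta^*=(1,h)$, with equality at $\theta^*$. This point lies in $\Theta$.

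In both cases, any subgradient $g$ of $\bar\ell_T$ and any $v=(b,x)$ satisfy
$$|\langle g,v\rangle|\le\Phi_T(x)+2|b+\langle y_z,x\rangle|+|b|.$$
For nonempty $T$, we have $b+\langle y_z,x\rangle=(b-a)+\langle y_z,x-ah\rangle$ for every $a$. It follows in both cases that $\mathbb E\langle g,v\rangle^2\le25\|v\|_T^2$.

Now use the norm $\|\cdot\|=3R\|\cdot\|_T$. The risk is $6R\bar F_T$, so condition (a) holds. The gradient second moment is at most $(100/p)\|v\|^2\le\sigma^2\|v\|^2$, which is condition (b). The loss at $\theta^*$ is at most $6R/p\le\sigma^2$, which gives condition (c). ∎

*Proof of Claim 5.3.* Only the regularizer depends on $T$. At the queried $x$, let $u=x/\|x\|_2$, with $u=0$ if $x=0$. Use $u$ as the subgradient of $\Phi_\emptyset$, and also of $\Phi_T$ whenever it is a valid one.

Suppose $|\langle u,h_T\rangle|\le1/2$. Then $\|x'-ah_T\|_2+|a|/2\ge\langle u,x'\rangle$ for all $x'$ and $a$. Also $\Phi_T(x)\le\|x\|_2=\langle u,x\rangle$. So the values agree at $x$, and $u$ is a subgradient of both regularizers.

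Finally,
$$\langle u,h_T\rangle=\frac{\sqrt d}{s}\sum_zu_z\Big(\mathbf 1[z\in T]-\frac sd\Big).$$
The indicators are negatively associated [JP83]. Hence Hoeffding's inequality applies separately to the terms with $u_z>0$ and to those with $u_z<0$ [DR98]. Each of these two sums exceeds $s/(4\sqrt d)$ in absolute value with probability at most $2e^{-s^2/(8d)}$. ∎

**Remark 5.4 (The non-private term).** For large $d$ and $\kappa\ge200R\sqrt d$, estimating $\theta_1^*$ within $Rw$ with probability $2/3$ needs $\Omega(\sigma^2d)$ samples even without privacy.

To see this, draw $\theta^*\sim\mathcal N(0,(100R)^2I)$, which lies in $\Theta$ with probability $1-o(1)$. With probability $p=4/\sigma^2$, a record is $(x,\langle x,\theta^*\rangle)$ for $x\sim\mathcal N(0,I)$, and its loss is $\frac2p|\langle x,\theta-\theta^*\rangle|$. Otherwise its loss is zero. Assumption 1.1 holds in the Euclidean norm.

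If $n\le d/(20p)$, then with probability at least $0.9$ at most $d/2$ records are informative. In that case the posterior of $\theta_1^*$ is Gaussian, with standard deviation at least $50R$ with probability $1-o(1)$. So both terms of Theorem 4.1 are necessary for parameter estimation, up to $\kappa^\gamma$ and logarithms.

We do not know whether the factor $\kappa^\gamma$ can be removed in polynomial time for general convex losses.

## Appendix A. Analysis of linear and logistic regression

Fix $\alpha\in(0,1/2]$ and let $\Sigma=\mathbb E\,xx^\top\succ0$. Use the norm $\|v\|=\|\Sigma^{1/2}v\|_2/\alpha$, for which $w=\alpha\sqrt{(\Sigma^{-1})_{11}}$. Let $\kappa$ be any upper bound on $\|\theta^*\|_2$, $\|\Sigma^{1/2}\|_{\mathrm{op}}/\alpha$ and $\alpha\|\Sigma^{-1/2}\|_{\mathrm{op}}$.

**Least squares.** Let $y=\langle x,\theta^*\rangle+e$, where $e$ is independent of $x$, centered and $O(1)$-subgaussian. Assume $\mathbb E\langle x,v\rangle^4=O((v^\top\Sigma v)^2)$ uniformly in $v$. Take the loss $(y-\langle x,\theta\rangle)^2/\alpha^2$.

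Then $F-F^*=r^2$, which gives condition (a). For $r(\theta)\le1$, Cauchy–Schwarz gives
$$\mathbb E\langle g,v\rangle^2=4\alpha^{-4}\,\mathbb E\big[(\langle x,\theta-\theta^*\rangle-e)^2\langle x,v\rangle^2\big]=O(\alpha^{-2})\|v\|^2.$$
The loss at the optimum is $e^2/\alpha^2$, and $e^2$ is subexponential. So conditions (b) and (c) hold with $\sigma^2=O(\alpha^{-2}\log(1/\alpha))$.

**Logistic regression.** Let $x\sim\mathcal N(0,\Sigma)$, and let $y\in\{\pm1\}$ follow the logistic model with $\|\Sigma^{1/2}\theta^*\|_2=O(1)$.

For $r(\theta)\le1$, the Gaussian variable $\langle x,\theta\rangle$ has variance $O(1)$. So the Hessian of the logistic risk is at least $c\Sigma$ on this region. Multiplying the logistic loss by $C/\alpha^2$ therefore gives condition (a). The logistic loss is $1$-Lipschitz in $\langle x,\theta\rangle$, and at the optimum it is at most $1+|\langle x,\theta^*\rangle|$. So conditions (b) and (c) again hold with $\sigma^2=O(\alpha^{-2}\log(1/\alpha))$.

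In both models, Theorem 4.4 gives a polynomial-time $\varepsilon$-DP estimate of $\theta_1^*$ with error $O\big(\alpha\sqrt{(\Sigma^{-1})_{11}}\big)$ from
$$\tilde O\Big(\frac{d+\min\{1/\varepsilon^2,\ \sqrt d/\varepsilon\}}{\alpha^2}\Big)$$
samples, where $\tilde O$ hides logarithms of $\kappa$, $1/\alpha$ and $1/\beta$.
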